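# A short proof of asymptotic normality in nonparametric regression with dependent censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

A response $Y$ is observed under random right censoring, together with a covariate $X$, along a stationary $\alpha$-mixing process. El Ghouch and Van Keilegom estimate $m(x)=\mathbb E(\phi(Y)|X=x)$ by local linear smoothing of synthetic responses, and state a central limit theorem for this estimator. We give a short proof at interior points $x$, under their smoothness and truncation assumptions and under weaker conditions on the bandwidths and the mixing rate. The only fact about mixing that we quote is the covariance inequality for bounded variables. The limiting variance is theirs when the pairs of covariates have uniformly bounded densities at all lags. Their assumptions exempt finitely many lags. We compute the term that these lags add to the variance, and show by example that it cannot be omitted. Their uniform rate for kernel estimators of bounded monotone conditional functionals is obtained on the way.

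KEY WORDS: Beran estimator, censoring, exponential weights, Lindeberg method, local linear smoothing, strong mixing.

## 1 Introduction

The effect of a covariate $X$ on a duration $Y$ is often summarized by
$$m(x)=\mathbb E(\phi(Y)|X=x),$$
where, depending on the known function $\phi$, $m$ is a truncated conditional moment or a conditional probability. When $Y$ is censored, one can replace $\phi(Y)$ by a synthetic response with the same conditional mean, as in Koul et al. (1981), Leurgans (1987) and Fan and Gijbels (1994). This response involves the conditional law of the censoring time, which must itself be estimated.

El Ghouch and Van Keilegom (2006, 2008), hereafter EV, carried out this program for strongly mixing data. All our references are to their 2006 report. Its main result, Theorem 4.1, is the asymptotic normality of the resulting local linear estimator, and the proof has two substantial parts. The first is the central limit theorem of Masry and Fan (1997), which is proved with large and small blocks. The second is a uniform rate for kernel estimators, Theorem 7.3 of EV. Following Härdle et al. (1988), this rate is reached through truncation, the oscillations of an empirical process, and approximation of the kernel by step functions. It also uses an exponential inequality of Bosq (1998), which rests on a coupling theorem.

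Later work offers other routes to both parts. Hansen (2008) obtains uniform kernel rates from an exponential inequality of Liebscher and Rio. Dedecker et al. (2026) bound expected maxima under geometric mixing by means of a Bernstein inequality. In both cases much of the difficulty lies in the quoted inequality. For central limit theorems, blocks can be avoided by Lindeberg's method; see Rio (1995), Coulon-Prieur and Doukhan (2000), Bardet et al. (2008) and, for kernel estimators under strong mixing, El Machkouri (2011).

In this paper both parts are derived directly from the covariance inequality. For the uniform rate we follow the logarithm of a sum of exponentials. The past enters its increments only through weights lying in $[0,1]$, so the covariance inequality applies and no coupling or tail bound is needed. One set of brackets then treats the kernel and the response together. For the central limit theorem we derive a one-step recursion for the characteristic function, with no blocks and no auxiliary sequence of lags.

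The first device is the exponential weights argument of online learning (Littlestone and Warmuth, 1994). Lugosi and Neu (2023) used it to bound generalization errors. The closest work we know is its extension to dependent data by Abélès et al. (2024), who assume an almost sure bound on conditional expectations. Our version uses $\alpha$-mixing and retains the variance. The second device is a streamlined form of the Lindeberg arguments cited above. The division into an estimator with known censoring law and a plug-in error is that of EV.

The statement printed in EV needs two qualifications. The point $x$ must be interior, and the lags exempted from their joint density assumption must contribute nothing to the variance. Remark 4.1 shows that the statement can fail without either one. Our Theorem 4.1 allows the exempted lags and identifies their contribution.

Sections 2 and 3 treat the synthetic responses and the censoring distribution, and Section 4 proves the main theorem. All arguments that use mixing are in the Appendix, which does not rely on the results of the other sections.

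## 2 Transformation of the data

Let $W_i=(X_i,Y_i,C_i)$, $i\in\mathbb Z$, be strictly stationary, each distributed as $W=(X,Y,C)$. The variables $Y$ and $C$ are nonnegative, have continuous marginal laws, and are independent given $X$. For $i=1,\dots,n$ we observe $X_i$, $Z_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. With $\mathcal F_a^b=\sigma(W_i:a\le i\le b)$, we suppose throughout that
$$\alpha(j)=\sup_{A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_j^\infty}|P(A\cap B)-P(A)P(B)|=O(j^{-\nu})\quad\text{for some }\nu>3.$$

Write $F_u$, $G_u$, $H_u$ for the distribution functions of $Y$, $C$, $Z$ given $X=u$, and put $\bar L=1-L$ for any such function $L$. Then $\bar H_u=\bar F_u\bar G_u$ and
$$H^0_u(t):=P(Z\le t,\delta=0|X=u)=\int_0^t\bar F_u\,dG_u.$$
The letter $M$ denotes a finite constant that may change from line to line.

**Assumption (A).**

(A1) $X$ takes its values in an interval $J$, on which its density satisfies $0<m_1\le f_0\le M_1<\infty$. In particular $J$ is bounded.

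(A2) There are $j_*\ge1$, $\varepsilon_*>0$ and $M_*<\infty$ such that, for all $j\ge j_*$, the pair $(X_0,X_j)$ has a density bounded by $M_*$ on $\{(u,v):|u-v|\le\varepsilon_*\}$.

**Assumption (S).** The functions $f_0(u)$, $H_u(t)$ and $H_u^0(t)$ have derivatives in $u$ that are Lipschitz on $J$, uniformly in $t$.

On an interval, Lipschitz continuity is equivalent to the "uniformly locally Lipschitz" condition of EV. Since $J$ and the three functions are bounded, their derivatives are uniformly bounded as well.

Fix from now on an interior point $x$ of $J$.

**Assumption ($\mathcal H$).** For some $\tau>0$ with $H_x(\tau)<1$, the function $\phi$ and a user-chosen function $\eta$ are bounded and non-decreasing on $[0,\tau]$, and zero elsewhere.

By (S), there are $b>0$ and a compact neighborhood $J_0$ of $x$, interior to $J$, such that $\bar H_u(\tau)\ge2b$ for $u\in J_0$. The jump $H_u(t)-H_u(t-)$ is continuous in $u$ and integrates against $f_0$ to $P(Z=t)=0$, so it vanishes. Hence $H_u$ is continuous, and for $u\in J_0$ so are $F_u$ and $G_u$ on $[0,\tau]$.

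For a fixed $\lambda\in\mathbb R$ and for $X\in J_0$, the synthetic response is
$$Y^*=(1-\lambda)\zeta^1+\lambda\zeta^2+\zeta_\eta,\tag{2.1}$$
where
$$\zeta^1=\frac{\delta\phi(Z)}{\bar G_X(Z)},\qquad \zeta^2=\phi(0)+\int_0^Z\frac{d\phi}{\bar G_X},\qquad \zeta_\eta=(1-\delta)\eta(Z)-\int_0^Z\frac{\eta}{\bar G_X}\,dG_X.$$
Here $0/0=0$, and the finite signed measure $d\phi$ on $[0,\tau]$ includes the jump of $\phi$ to zero at $\tau$. Thus $Y^*$ involves $G_X$ only on $[0,\tau]$, and it is bounded. By Fubini's theorem, the conditional means of $\zeta^1$, $\zeta^2$ and $\zeta_\eta$ given $X=u$ are
$$\int\phi\,dF_u=m(u),\qquad \phi(0)+\int\bar F_u\,d\phi=m(u),\qquad \int\eta\bar F_u\,dG_u-\int\frac{\eta\bar H_u}{\bar G_u}\,dG_u=0.$$
Therefore $\mathbb E(Y^*|X=u)=m(u)$ on $J_0$. We write $\sigma_*^2(u)=\operatorname{Var}(Y^*|X=u)$.

## 3 Estimation of the censoring distribution

Let $K_0$ be a symmetric density of bounded variation supported in $[-1,1]$. This includes the kernels with bounded derivative used by EV. Define
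$$w_{0i}(u)=\frac{K_0((u-X_i)/h_0)}{\sum_{j=1}^nK_0((u-X_j)/h_0)},$$
$$\hat H_u(t)=\sum_{i=1}^nw_{0i}(u)I(Z_i\le t),\qquad \hat H^0_u(t)=\sum_{i=1}^nw_{0i}(u)(1-\delta_i)I(Z_i\le t).$$
The estimator of Beran (1981) is given by
$$1-\hat G_u(t)=\prod_{i=1}^n(1-a_i),\qquad a_i=\frac{w_{0i}(u)(1-\delta_i)I(Z_i\le t)}{1-\hat H_u(Z_i-)}\in[0,1].$$
With $\Delta_n=nh_0/\log n$, we require
$$h_0\to0,\qquad \Delta_n^{3-\nu}h_0^{-6}=O(1).\tag{3.1}$$
This forces $\Delta_n\to\infty$.

**Remark 3.1**
EV assume $\nu>3.5$, $h_0\to0$ and $n^{-2\nu+7}h_0^{-3(2\nu+7)}(\log n)^{2\nu-3}\to0$. The last condition can be written as $\Delta_n^{2\nu-7}h_0^{4\nu+28}(\log n)^{-4}\to\infty$. It gives $\Delta_n\to\infty$ and then $\Delta_n^{2\nu-6}h_0^{12}\to\infty$, so it implies (3.1).

We shall use one deterministic inequality twice. Let $\|\cdot\|$ and $\operatorname{TV}$ denote the supremum norm and the total variation on $[0,\tau]$. If $L$ and $\hat L$ are subdistribution functions on $[0,\infty)$, then
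$$\sup_{t\le\tau}\Big|\int_0^t\hat g\,d\hat L-\int_0^tg\,dL\Big|\le\|\hat g-g\|+\big(\|g\|+\operatorname{TV}(g)\big)\|\hat L-L\|.\tag{3.2}$$
To see this, write the difference as $\int(\hat g-g)\,d\hat L+\int g\,d(\hat L-L)$ and integrate the second term by parts.

**Theorem 3.1** *Under (A), (S), ($\mathcal H$) and (3.1),*
$$\sup_{u\in J_0}\|\hat G_u-G_u\|=O_p(\Delta_n^{-1/2}+h_0^2).$$

**Proof.** We use the classical passage through the cumulative hazard (Breslow and Crowley, 1974; Dabrowska, 1987). Theorem 5.1, applied to $I(Z\le t)$ and $(1-\delta)I(Z\le t)$, gives
$$e_n:=\sup_{u\in J_0}\big(\|\hat H_u-H_u\|+\|\hat H_u^0-H_u^0\|\big)=O_p(\Delta_n^{-1/2}+h_0^2),$$
and also $\omega_n:=\sup_{u\in J}\max_iw_{0i}(u)=O_p(1/(nh_0))$.

Work on the event $e_n\le b$, whose probability tends to one, and let $u\in J_0$, $t\le\tau$. Then $1-\hat H_u\ge b$ on $[0,\tau]$, so
$$\Big|\prod_i(1-a_i)-\prod_ie^{-a_i}\Big|\le\sum_ia_i^2\le\omega_n/b^2.$$
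Moreover,
$$\sum_ia_i=\int_0^t\frac{d\hat H_u^0(s)}{1-\hat H_u(s-)},\qquad -\log\bar G_u(t)=\int_0^t\frac{dH_u^0(s)}{\bar H_u(s)}.$$
Apply (3.2) with $g=1/\bar H_u$, which is continuous, monotone and at most $1/(2b)$. It shows that these two nonnegative quantities differ by at most $Me_n$. Hence $|\hat G_u(t)-G_u(t)|\le M(e_n+\omega_n)$. □

## 4 Estimation of the regression function

Let $K_1$ be a bounded kernel with bounded support, and put $u_l=\int s^lK_1(s)\,ds$ and $v_0=\int K_1^2$. We assume $u_0=1$, $u_1=0$ and $u_2\ne0$. The last condition is automatic for $K_1\ge0$, and EV also use it, in the proof of their Lemma 4.2. Put
$$U_i=\frac{x-X_i}{h_1},\qquad s_l=\frac1{nh_1}\sum_{i=1}^nK_1(U_i)U_i^l,\qquad w_{1i}=\frac{K_1(U_i)}{nh_1}\cdot\frac{s_2-s_1U_i}{s_0s_2-s_1^2}.$$
Let $\hat Y_i^*$ be $Y_i^*$ with $\hat G_{X_i}$ in place of $G_{X_i}$. The local linear estimators with known and with estimated censoring law are
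$$\hat m^G(x)=\sum_{i=1}^nw_{1i}Y_i^*,\qquad \hat m^{\hat G}(x)=\sum_{i=1}^nw_{1i}\hat Y_i^*.$$
For small $h_1$, only observations with $X_i\in J_0$ enter these sums. Finally, define
$$\xi_i=K_1(U_i)\big(Y_i^*-m(X_i)\big),\qquad \rho_n=\frac2{h_1}\sum_{1\le j<j_*}\mathbb E\,\xi_0\xi_j,\qquad v(x)=\frac{v_0\sigma_*^2(x)}{f_0(x)}.$$
The sequence $\rho_n$ is bounded, because $\mathbb E\xi_0^2=O(h_1)$. It is identically zero if $j_*=1$. More generally, it tends to zero if $P(K_1(U_0)K_1(U_j)\ne0)=o(h_1)$ for $1\le j<j_*$.

**Lemma 4.1** *Assume (A), (S) and ($\mathcal H$). Let $m$ be twice continuously differentiable near $x$, let $\sigma_*^2$ be continuous at $x$, and let $h_1\to0$, $nh_1\to\infty$. If $\rho_n\to\rho$, then*
$$\hat m^G(x)-m(x)=\tfrac12u_2h_1^2m''(x)+o_p(h_1^2)+(nh_1)^{-1/2}T_n,$$
*where $T_n\xrightarrow{d}\mathcal N\big(0,v(x)+\rho/f_0^2(x)\big)$.*

**Proof.** We have $\mathbb Es_l\to f_0(x)u_l$, and $\operatorname{Var}s_l=O(1/(nh_1))$ by (5.2). So $s_l\to f_0(x)u_l$ in probability, and
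$$w_{1i}=(nh_1)^{-1}K_1(U_i)(c_n+c_n'U_i),\qquad c_n\xrightarrow{p}1/f_0(x),\quad c_n'\xrightarrow{p}0.$$
Since $\mathbb E|K_1(U_i)|=O(h_1)$, it follows that
$$\sum_i|w_{1i}|=O_p(1).\tag{4.1}$$
The weights satisfy $\sum_iw_{1i}=1$, $\sum_iw_{1i}U_i=0$ and
$$\sum_iw_{1i}U_i^2=\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}\xrightarrow{p}u_2.$$
Taylor's formula and (4.1) therefore give
$$\sum_iw_{1i}m(X_i)=m(x)+\tfrac12u_2h_1^2m''(x)+o_p(h_1^2).$$

The remaining part of $\hat m^G(x)$ is $(nh_1)^{-1/2}T_n$, with
$$T_n=\frac{c_n}{\sqrt{nh_1}}\sum_i\xi_i+\frac{c_n'}{\sqrt{nh_1}}\sum_iU_i\xi_i.$$
Both sums are centered, so the second term is $o_p(1)$ by (5.2). Since $h_1^{-1}\mathbb E\xi_0^2\to v_0\sigma_*^2(x)f_0(x)$, Lemma 5.2 gives the stated limit for the first term. □

**Lemma 4.2** *Assume (A), (S), ($\mathcal H$) and (3.1), and let $h_1\to0$, $nh_1\to\infty$. Then*
$$\hat m^{\hat G}(x)-\hat m^G(x)=O_p(\Delta_n^{-1/2}+h_0^2).$$

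**Proof.** Let $D_n=\sup_{u\in J_0}\|\hat G_u-G_u\|$. On the event $D_n\le b$ we have
$$\big\|1/(1-\hat G_u)-1/\bar G_u\big\|\le D_n/b^2,\qquad u\in J_0.$$
Replacing $G$ by $\hat G$ thus changes $\zeta^1$ and $\zeta^2$ by at most $MD_n$. The same holds for $\zeta_\eta$, by (3.2) with $g=\eta/\bar G_u$. Hence $|\hat Y_i^*-Y_i^*|\le MD_n$ whenever $X_i\in J_0$. The result follows from Theorem 3.1 and from (4.1), whose proof involved only the covariates. □

The two lemmas combine to give the main result.

**Theorem 4.1** *Let $x$ be interior to $J$, and assume (A), (S), ($\mathcal H$) and $\alpha(j)=O(j^{-\nu})$ with $\nu>3$. Let $m$ be twice continuously differentiable near $x$ and let $\sigma_*^2$ be continuous at $x$. Suppose that $h_1\to0$, $nh_1\to\infty$, and that $h_0$ satisfies (3.1) and $\log n/(nh_0^5)=O(1)$.*

*(i) If $j_*=1$, or more generally if $\rho_n\to0$, then*
$$\sqrt{nh_1}\Big(\hat m^{\hat G}(x)-m(x)-u_2h_1^2m''(x)/2+O_p(h_0^2)\Big)\xrightarrow{d}\mathcal N(0,v(x)).\tag{4.2}$$

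*(ii) In general, along any subsequence on which the bounded sequence $\rho_n$ tends to $\rho$, (4.2) holds with variance $v(x)+\rho/f_0^2(x)$.*

*Both assertions are made for $h_1=O(h_0)$, as is the case under the conditions of EV.*

**Proof.** The condition $\log n/(nh_0^5)=O(1)$ says that $\Delta_n^{-1/2}=O(h_0^2)$. The error in Lemma 4.2 and the term $o_p(h_1^2)$ in Lemma 4.1 are therefore both $O_p(h_0^2)$. Adding the two expansions proves (i). The proofs apply unchanged along a subsequence, which gives (ii). □

EV take $h_1=C_1n^{-\gamma_1}$ with $1/5\le\gamma_1<(\nu-1)/(\nu+1)$. Together with $\log n/(nh_0^5)=O(1)$, this gives $h_1\to0$, $nh_1\to\infty$ and $h_1=o(h_0)$. In view of Remark 3.1, the theorem covers all their bandwidths and mixing rates, and (4.2) is their formula (4.6).

**Remark 4.1 (the two qualifications)**
If $nh_1h_0^4$ stays away from zero, the remainder in (4.2) absorbs every term of order $(nh_1)^{-1/2}$. Then (4.2) says only that $\hat m^{\hat G}(x)-m(x)=O_p(h_0^2)$, and this follows from (ii) with no condition on $\rho_n$. If $nh_1h_0^4\to0$, the remainder is negligible, and (ii) shows that (4.2) holds *if and only if* $\rho_n\to0$.

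Contrary to Remark 4.1 of EV, assumption (A2) does not ensure this. Let $W_i'$ be i.i.d. with independent coordinates, $X'$ and $Y'$ uniform on $[0,1]$ and $C'$ uniform on $[1,2]$. Let $\theta_i$ be i.i.d. Bernoulli$(1/2)$ variables independent of the $W_i'$, and set
$$W_i=W'_{i+\theta_i}.$$
This process is stationary, $\alpha(j)=0$ for $j\ge2$, and (A2) holds with $j_*=2$. Take $x=1/2$, $\phi=I_{[0,1/2]}$, $\eta=0$, $h_0=n^{-1/6}$, $h_1=n^{-1/2}$ and $\nu=11$. All the assumptions of EV hold, $nh_1h_0^4\to0$, and $\hat Y_i^*=Y_i^*=\phi(Y_i)$ almost surely. Given the $\theta_i$, the vectors $W_0$ and $W_1$ coincide if $(\theta_0,\theta_1)=(1,0)$ and are independent otherwise. Thus $\mathbb E\xi_0\xi_1=\frac14\mathbb E\xi_0^2$, and the limiting variance is $\frac32v(x)\neq v(x)$.

Endpoints must also be excluded. Keep the same choices, but use the independent data $W_i'$, the point $x=0$ and the uniform kernel on $[-1,1]$. The estimator is then a least squares intercept based on about $nh_1$ design points uniform on $[0,h_1]$. Its normalized limiting variance is $4\sigma_*^2(0)$, whereas $v(0)=\sigma_*^2(0)/2$.

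**Remark 4.2 (the transformation at a fixed point)**
The notation of EV can also be read as using $G_x$ and $\hat G_x$ in (2.1) for all observations. Theorem 4.1 holds under this reading too. In that case $Y^*=g_1(Z)+(1-\delta)g_2(Z)$, where $g_1,g_2$ have bounded variation and, beyond $\tau$, $g_1$ is constant and $g_2$ is zero. Integration by parts gives
$$\mu(u):=\mathbb E(Y^*|X=u)=g_1(\infty)-\int H_u\,dg_1-\int H_u^0\,dg_2.$$
By (S), $\mu$ has a Lipschitz derivative, and the same argument for $Y^{*2}$ shows that the conditional variance is continuous. Since $\mu(x)=m(x)$, we get $\sum_iw_{1i}\mu(X_i)=m(x)+O_p(h_1^2)$. This error and the explicit bias term are both $O_p(h_0^2)$. The rest of the proof is unchanged, with $\mu(X_i)$ in place of $m(X_i)$ in the definition of $\xi_i$.

## 5 Appendix

Throughout this appendix we assume (A) and the mixing rate of Section 2. We use the covariance inequality (see Bosq, 1998, Corollary 1.1): if $U$ and $V$ are bounded real variables, measurable with respect to $\mathcal F_{-\infty}^i$ and $\mathcal F_{i+j}^\infty$ respectively, then
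$$|\operatorname{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\,\alpha(j).\tag{5.1}$$
For complex variables, with $\operatorname{Cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$, it holds with 16 in place of 4.

In the first two lemmas $\chi_i=I(X_i\in A)$, where $A$ is any interval of length at most $ch$. The constant $c$ is fixed and $h\to0$.

**Lemma 5.1** *There are numbers $\kappa_j=\kappa_j(h)$, not depending on $A$, with*
$$\sum_{j\ge1}\kappa_j=O(h),\qquad\sum_{j\ge j_*}\kappa_j=o(h),$$
*such that $|\operatorname{Cov}(U,V)|\le\kappa_j$ whenever $U$ and $V$ are measurable as in (5.1), $|U|\le\chi_i$ and $|V|\le\chi_{i+j}$. In particular, if $|g(W_i)|\le\chi_i$, then*
$$\operatorname{Var}\sum_{i=1}^lg(W_i)\le Mlh\qquad\text{for all }l\ge1.\tag{5.2}$$

**Proof.** The covariance is at most $\mathbb E\chi_0\chi_j+(\mathbb E\chi_0)^2$ in modulus. This is at most $Mh$ by (A1). For $j\ge j_*$ and small $h$ it is at most $Mh^2$ by (A2). By (5.1), we may take $\kappa_j=Mh$ for $j<j_*$ and $\kappa_j=M\min(h^2,\alpha(j))$ for $j\ge j_*$.

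In the second range, $\kappa_j/h$ tends to zero and is bounded by the summable sequence $M\alpha(j)^{1/2}$. Dominated convergence gives the two claims on $\kappa_j$, and expanding the variance gives (5.2). □

The next lemma is the central limit theorem. When $j_*=1$, the variable $R$ in its proof is zero.

**Lemma 5.2** *Let $h\to0$ and $nh\to\infty$. Let $\xi_i=g_n(W_i)$ be real and centered, with $|\xi_i|\le M\chi_i$. If $h^{-1}\sum_{|j|<j_*}\mathbb E\xi_0\xi_j\to\Sigma$, then*
$$(nh)^{-1/2}\sum_{i=1}^n\xi_i\xrightarrow{d}\mathcal N(0,\Sigma).$$

**Proof.** Fix $t>0$. Put $p=j_*$ and $\epsilon=t(nh)^{-1/2}$, so that $\epsilon\to0$ and $\epsilon^2h=t^2/n$. Let
$$E_k=\exp\{\mathrm i\epsilon(\xi_1+\dots+\xi_k)\},\qquad E_0=1,\qquad\psi_k=\mathbb EE_k.$$
We have $|E_i-E_{i-1}|\le M\epsilon\chi_i$. Write $E_k=1+\sum_{i=1}^k(E_i-E_{i-1})$ and apply Lemma 5.1 to each term. For $l>k$ and any $\mathcal F_l^\infty$-measurable $V$ with $|V|\le M\chi_l$, this gives
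$$|\operatorname{Cov}(E_k,V)|\le M\epsilon\sum_{j\ge l-k}\kappa_j.\tag{5.3}$$

Now let $p\le k\le n$ and $R=\sum_{1\le j<p}\xi_{k-j}$. By Taylor's formula,
$$E_k-E_{k-1}=E_{k-p}\,e^{\mathrm i\epsilon R}(e^{\mathrm i\epsilon\xi_k}-1)=E_{k-p}\Big(\mathrm i\epsilon\xi_k-\frac{\epsilon^2}2(\xi_k^2+2R\xi_k)\Big)+O(\epsilon^3)\chi_k.$$
By (5.3), $\mathbb E(E_{k-p}\xi_k)=o(\epsilon h)$, and $\operatorname{Cov}(E_{k-p},\xi_{k-j}\xi_k)=O(\epsilon h)$ for $0\le j<p$. Also $\mathbb E(\xi_k^2+2R\xi_k)=h(\Sigma+o(1))$ and $\psi_{k-p}=\psi_{k-1}+O(\epsilon)$. Taking expectations therefore yields
$$\psi_k=\Big(1-\frac{t^2\Sigma}{2n}\Big)\psi_{k-1}+o(1/n),$$
uniformly in $p\le k\le n$. Since $\psi_{p-1}\to1$, iteration gives $\psi_n\to e^{-t^2\Sigma/2}$. Negative $t$ follow by complex conjugation. □

We turn to the uniform rate. The following bound takes the place of an exponential inequality.

**Lemma 5.3** *Let $g_1,\dots,g_N$ be measurable functions with values in $[0,1]$, such that $\operatorname{Var}\sum_{i=1}^lg_k(W_i)\le l\sigma^2$ for all $k$ and $l$. Then, for every integer $q\ge1$,*
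$$\mathbb E\max_{k\le N}\Big|\sum_{i=1}^n\big(g_k(W_i)-\mathbb Eg_k(W)\big)\Big|\le2q\log(2N)+\frac{n\sigma^2}q+16nN\alpha(q).$$

**Proof.** Cut $\{1,\dots,n\}$ into consecutive stretches of length $q$, the last possibly shorter, and consider the odd-numbered ones. Let $l_r$ be the length of the $r$th of these. Let $B_{rk}$ be the centered sum of $g_k$ over it, divided by $q$, and put $B_{r,N+k}=-B_{rk}$. Then $|B_{rk}|\le l_r/q\le1$. Define
$$\Phi_r=\sum_{k=1}^{2N}e^{B_{1k}+\dots+B_{rk}},\qquad \Phi_0=2N,\qquad \pi_{rk}=\frac{e^{B_{1k}+\dots+B_{r-1,k}}}{\Phi_{r-1}}.$$
The weights $\pi_{rk}$ are nonnegative and sum to one over $k$. Since $\log y\le y-1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\log\frac{\Phi_r}{\Phi_{r-1}}=\log\sum_k\pi_{rk}e^{B_{rk}}\le\sum_k\pi_{rk}(B_{rk}+B_{rk}^2).$$
The observations determining $\pi_{rk}$ precede those determining $B_{rk}$ by more than $q$ steps. Hence (5.1) gives
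$$\mathbb E\log\frac{\Phi_r}{\Phi_{r-1}}\le\sum_k\Big(\mathbb E\pi_{rk}\,\mathbb EB_{rk}^2+\frac{8l_r}q\alpha(q)\Big)\le\frac{l_r}q\Big(\frac{\sigma^2}q+16N\alpha(q)\Big).$$

The logarithm of the last $\Phi_r$ is at least $\max_k|\sum_rB_{rk}|$. Summing over $r$, we obtain
$$q\,\mathbb E\max_k\Big|\sum_rB_{rk}\Big|\le q\log(2N)+\Big(\frac{\sigma^2}q+16N\alpha(q)\Big)\sum_rl_r.$$
Add the same bound for the even-numbered stretches. □

Call a family of measurable functions $\{\gamma_t:t\in\mathcal I\}$, $\mathcal I\subset\mathbb R$, *monotone* if $0\le\gamma_t\le\gamma_{t'}\le1$ for $t<t'$. Let $\{\beta_t\}$ be a fixed finite linear combination of monotone families, and put
$$r_t(u)=\mathbb E(\beta_t(W)|X=u),\qquad r_{tn}(u)=\sum_{i=1}^nw_{0i}(u)\beta_t(W_i).$$

**Theorem 5.1** *Assume (A) and (3.1). Then $\sup_{u\in J}\max_iw_{0i}(u)=O_p(1/(nh_0))$, and the following hold.*

*(i) If $r_t$ is Lipschitz on $J$ uniformly in $t$, then*
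$$\sup_{t\in\mathcal I,\,u\in J}|r_{tn}(u)-r_t(u)|=O_p(\Delta_n^{-1/2}+h_0).$$

*(ii) If $r_t'$ and $f_0'$ exist and are Lipschitz on $J$ uniformly in $t$, the rate is $O_p(\Delta_n^{-1/2}+h_0^2)$ over the points $u$ with $[u-h_0,u+h_0]\subset J$.*

**Proof.** Write $h=h_0$, $K=K_0$, and
$$d_{tn}(u)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{u-X_i}h\Big)\beta_t(W_i).$$
We first show that
$$\sup_{t\in\mathcal I,\,u\in J}|d_{tn}(u)-\mathbb Ed_{tn}(u)|=O_p(\Delta_n^{-1/2}).\tag{5.4}$$
By linearity we may suppose that $\beta_t=\gamma_t$ is monotone. Put $q=\lceil\Delta_n^{1/2}\rceil$ and $\epsilon=h/q$.

Group the indices $t$ according to the integer part of $\mathbb E\gamma_t(W)/\epsilon$. The supremum $\gamma^+$ and infimum $\gamma^-$ over a group are monotone limits of its members, so $\mathbb E(\gamma^+-\gamma^-)(W)\le\epsilon$.

Next cover $J$ by $O(1/\epsilon)$ intervals $[a,a+\epsilon]$. Let $K^+(y)$ and $K^-(y)$ be the supremum and infimum of $K((u-y)/h)$ over $u$ in one of them. Their difference is at most the variation of $K$ on $[(a-y)/h,(a+\epsilon-y)/h]$. Its integral in $y$ is therefore at most $\epsilon$ times the total variation of $K$.

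Each variable $K((u-X)/h)\gamma_t(W)$ thus lies between two brackets $K^-(X)\gamma^-(W)$ and $K^+(X)\gamma^+(W)$, whose means differ by at most $M\epsilon$. There are $N=O(q^2/h^2)$ brackets, so $\log N=O(\log n)$. They are uniformly bounded, and each vanishes unless $X$ lies in an interval of length $3h$. After scaling by a constant, (5.2) lets us apply Lemma 5.3 with $\sigma^2=Mh$. The left side of (5.4) is then bounded by a variable with mean at most
$$\frac{M\epsilon}h+\frac M{nh}\Big(q\log n+\frac{nh}q+\frac{nq^{2-\nu}}{h^2}\Big)=\frac Mq\Big(2+\frac{q^2}{\Delta_n}+\frac{q^{3-\nu}}{h^3}\Big).$$
This is $O(1/q)$ by (3.1), which proves (5.4).

Let $f_n$ be $d_{tn}$ for $\beta_t\equiv1$. For small $h$, the symmetry of $K$ gives $\mathbb Ef_n\ge m_1/2$ on all of $J$. So $\inf_Jf_n\ge m_1/4$ with probability tending to one, and the bound on the weights follows. Finally,
$$r_{tn}(u)-r_t(u)=\frac{d_{tn}(u)-r_t(u)f_n(u)}{f_n(u)}.$$
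By (5.4), the numerator is uniformly within $O_p(\Delta_n^{-1/2})$ of its mean,
$$\int_J\frac1hK\Big(\frac{u-y}h\Big)\big(r_t(y)-r_t(u)\big)f_0(y)\,dy.$$
In case (i) this mean is $O(h)$. In case (ii) we have, uniformly,
$$(r_t(y)-r_t(u))f_0(y)=r_t'(u)f_0(u)(y-u)+O((y-u)^2).$$
The linear term integrates to zero by symmetry, so the mean is $O(h^2)$. □

Part (i) contains Theorem 7.3 of EV, the main result of their appendix. Their assumptions make $\beta_t$ a linear combination of bounded monotone families, and make $r_tf_0$ and $f_0$, hence $r_t$, Lipschitz uniformly in $t$. Their bandwidth condition can hold only if $\nu>3.5$, and then it implies (3.1) by Remark 3.1.
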